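\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{cited}{}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp welfare regret for stochastic treatment choice over linear rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic assignment rules that are formed by updating a prior over linear eligibility rules with $m$ coefficients.
For experiments with bounded outcomes, a known propensity score satisfying overlap, and covariates satisfying a continuity condition, Kitagawa, Lopez and Rowley (2022) bounds the welfare regret of a variational posterior by a multiple of $\ln(n)/\sqrt n$.
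Under the same conditions and in the same units, we show that for fixed $m$ the worst-case expected regret of that posterior equals $\frac{\sqrt m-1}{2}\sqrt{\ln(n)/n}+\mathrm O(1/\sqrt n)$.
No prior that is chosen without seeing outcomes, paired with any variational family that contains it, lowers the leading term.
We then propose a different update, which departs from the prior as little as a data-driven tolerance for empirical regret allows.
This update attains the minimax rate $\sqrt{m/n}$ without the continuity condition, and attains the faster minimax rates under a margin condition of unknown order.
With high probability its regret is at most $3/2$ times the tolerance, whilst every member of the variational family that is closer to the prior has regret above half of the tolerance.
\end{abstract}

\section{Introduction}

A social planner who learns from an experiment whom to treat has several reasons to leave some randomness in her decision.
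Randomisation can express the limits of her evidence, can give similar individuals similar chances of treatment, and can generate data for later evaluation.
It also has a cost, since some individuals receive the treatment that the evidence disfavours.
This paper asks \textit{how much welfare does a given way of randomising forgo?} and \textit{how much randomisation is compatible with optimal welfare performance?}

Our starting point is Kitagawa, Lopez and Rowley (2022; henceforth, KLR).
That paper places a uniform prior on linear eligibility rules, which are indexed by unit vectors in $\mathbb R^m$, and selects the von Mises-Fisher posterior that minimises a PAC-Bayes bound on welfare risk.
Its convergence theorem (KLR, Theorem 3) bounds regret by a multiple of $\ln(n)/\sqrt n$ under a continuity condition on the covariates, with a multiplier that grows linearly in $m$.
KLR leaves open whether this rate is sharp, how it depends upon the variational family, and what the minimax rate is under the continuity condition.
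We answer all three questions.

Our first contribution is to find the leading term of the worst-case regret of the KLR rule, including its constant.
Under the assumptions of KLR, and for fixed $m$, worst-case expected regret is
\[
\frac{\sqrt m-1}{2}\sqrt{\frac{\ln(n)}{n}}+\mathrm O\left(\frac1{\sqrt n}\right).
\]
This is a consequence of a two-sided finite-sample bound that covers every $m\le n$, which in turn follows from a formula for general concave penalties on the Kullback-Leibler divergence.
Enlarging the variational family leaves the leading term unchanged.
Changing the prior cannot reduce it, provided that the prior belongs to the family and does not depend upon outcomes.
The least favourable populations are those in which welfare hinges on a thin band of individuals around the optimal eligibility boundary.
Only a sharply concentrated posterior assigns these individuals correctly, and the penalty makes such concentration too expensive.

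Our second contribution is an updating rule that avoids this loss.
We estimate the precision with which the sample can compare nearly optimal rules, and choose the posterior that is closest to the prior amongst those whose empirical regret is within this precision.
The rule has regret of order $\sqrt{m/n}$ whatever the distribution of the covariates.
If the first-best rule is linear and treatment effects satisfy a margin condition of order $\alpha$, its regret is of order $(m/n)^{(1+\alpha)/(2+\alpha)}$, with no logarithmic factor and no need to know $\alpha$.
We show that these rates are minimax even when the continuity condition is imposed.
Deterministic rules can also attain such rates.
What distinguishes our rule is that it randomises as much as it can afford to: with high probability, its regret is at most $3/2$ times the estimated precision, and every more diffuse member of the variational family has regret above half of that precision.

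\subsection{Literature review}

We work within the regret-based approach to treatment choice of Manski (2004).
Kitagawa and Tetenov (2018) shows that \textit{Empirical Welfare Maximisation} (EWM) is minimax rate-optimal over classes of finite Vapnik-Chervonenkis (VC) dimension and studies faster rates under a margin condition, and Athey and Wager (2021) treats observational data.
In classification, the margin condition originates with Mammen and Tsybakov (1999).
The bounds of Massart and N\'ed\'elec (2006) leave a logarithmic gap, which Hanneke, Wang and Xu (2026) closes by splitting the covariate space according to the level of noise.
We use this splitting in the proof of Lemma~\ref{L:complexity}, and do not claim the fast rates themselves as new.
Ye (2026) obtains minimax-rate guarantees from a nonparametric prior over the data generating process, and Barnhard, Opocher and Singh (2026) obtains stochastic rules by averaging votes over subsamples.
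To our knowledge, these works do not ask how close a rate-optimal rule can stay to a prior over policies.

The objective of KLR is the PAC-Bayes bound of McAllester (2003) and Maurer (2004).
Alquier, Ridgway and Chopin (2016) obtains the rate $\ln(n)/\sqrt n$ for Gaussian variational approximations under the same continuity condition, as well as faster rates with a logarithmic factor under low noise.
Pellatt (2022) and Ishikawa and Tamano (2026) develop other PAC-Bayes treatment rules.
Upper bounds of order $\sqrt{\ln(n)/n}$ follow from tuning the free parameter in arguments of this kind (see Alquier, 2024), and Catoni (2007) removes logarithms by localisation, under conditions on how the prior weights nearly optimal rules.
What is new in our analysis of penalised updating is the leading constant and the lower bound that matches it.
Earlier negative results include Lecu\'e (2007) and Lecu\'e and Mendelson (2013), for penalisation and exponential weighting over finite collections, and Livni and Moran (2020), for PAC-Bayes bounds on threshold rules with unrestricted covariates.
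Our lower bound holds even when the direction of the covariate vector is uniformly distributed.

Minimising divergence from a prior subject to a constraint on fit is an established idea, used for classification in Jaakkola, Meila and Jebara (1999).
Our tolerance is a version of the empirical local Rademacher complexity of Bartlett, Bousquet and Mendelson (2005) and Koltchinskii (2006), and our analysis of it follows their fixed point and rescaling arguments.
The lower bounds of Theorem~\ref{T:limits} adapt the packing approach of Long (1995) and the rate-distortion argument of Shannon (1959).

\section{Model and setup}

\subsection{Notation and setting}

The planner observes $n$ independent copies $(y_i,d_i,x_i)$ of $(Y,D,X)$.
Here $D\in\{0,1\}$ is the treatment, $Y=DY_1+(1-D)Y_0$ is the realised outcome, and $X\in\mathbb R^m$, with $m\ge2$, consists of a constant equal to one followed by $m-1$ covariates.
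We write $P$ for the distribution of $(Y_1,Y_0,D,X)$, and take the propensity score $e(x)\equiv P(D=1|X=x)$ to be known.
The following four assumptions are those of KLR, and are maintained throughout.

\begin{assumption}[External validity]\label{A:ev}
The distribution of $(Y_1,Y_0,X)$ is the same in the experiment and in the target population.
\end{assumption}
\begin{assumption}[Unconfoundedness]
Given $X$, the treatment $D$ is independent of $(Y_1,Y_0)$.
\end{assumption}
\begin{assumption}[Bounded outcomes]
Outcomes lie in $[0,M]$ for a known $M>0$.
\end{assumption}
\begin{assumption}[Strict overlap]\label{A:so}
For a known $\psi\in(0,1/2)$ and all $x$, $\psi\le e(x)\le1-\psi$.
\end{assumption}

A \textit{Linear Eligibility Score} (LES) rule is $f_\beta(x)\equiv1(x^\top\beta\ge0)$, with $\beta$ on the unit sphere $\mathbb S^{m-1}$.
Its welfare risk is
\[
R(\beta)\equiv\E\big(H\cdot1(f_\beta(X)\ne D)\big),\qquad
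H\equiv\frac{\psi Y/M}{e(X)D+(1-e(X))(1-D)}\in[0,1],
\]
and its empirical welfare risk $R_S(\beta)$ is the corresponding sample average.
Let $\Gamma\equiv(2D-1)H$, and let $T(x)\equiv\E(Y_1-Y_0|X=x)/M\in[-1,1]$ be the scaled treatment effect.
Direct calculation gives
\begin{equation}\label{E:basic}
H\cdot1(f_\beta\ne D)=HD-\Gamma f_\beta,\qquad
\E(\Gamma|X)=\psi T(X),\qquad
\E(\Gamma^2|X)\le\frac{\psi^2}{e(X)(1-e(X))}\le2\psi.
\end{equation}
Regret and empirical regret are $r(\beta)\equiv R(\beta)-\inf R$ and $r_S(\beta)\equiv R_S(\beta)-\min R_S$.
Regret lies in $[0,\psi]$, and multiplying it by $M/\psi$ expresses it in units of the outcome.

We impose two further assumptions only where we say so.
The first is Assumption 5 of KLR, which we rename to distinguish it from the second.

\begin{assumption}[Continuity]\label{A:co}
For all unit vectors $\beta$ and $\beta'$, $P\big((X^\top\beta)(X^\top\beta')\le0\big)\le c\|\beta-\beta'\|$.
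\end{assumption}
\begin{assumption}[Margin]\label{A:ma}
Some $\beta^*$ satisfies $f_{\beta^*}(X)=1(T(X)\ge0)$ almost surely and, for some $\alpha>0$ and $\eta\in(0,1]$, $P(|T(X)|\le u)\le(u/\eta)^\alpha$ for all $u>0$.
\end{assumption}

Taking $\beta'=-\beta$ shows that Assumption~\ref{A:co} requires $c\ge1/2$.
For such $c$, we let $\mathscr P(c)$ collect the data generating processes that satisfy Assumptions~\ref{A:ev} to~\ref{A:co}.
By \eqref{E:basic}, $R$ is $c\psi$-Lipschitz for every $P\in\mathscr P(c)$, and so has a minimiser $\bar\beta$ with
\begin{equation}\label{E:lipschitz}
r(\beta)\le c\psi\|\beta-\bar\beta\|.
\end{equation}
We write $C$ for positive absolute constants, which can change between occurrences, and use subscripts to list any parameters upon which a constant depends.

\subsection{Posterior assignment rules and penalised updating}

Let $\mathscr M$ be the set of probability distributions on $\mathbb S^{m-1}$.
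A posterior $\Pi\in\mathscr M$ treats an individual with probability $Q^\Pi(x)\equiv\int f_\beta(x)\dd\Pi(\beta)$.
A superscript $\Pi$ denotes integration against $\Pi$, so that $r^\Pi$ is the regret of this stochastic rule and $r_S^\Pi$ is its empirical regret.
We write $\pi_u$ for the uniform distribution.
The von Mises-Fisher family $\mathscr V_0$ consists of the distributions whose density with respect to $\pi_u$ is proportional to $\exp(\kappa\mu^\top\beta)$, for some $\kappa\ge0$ and $\mu\in\mathbb S^{m-1}$.

\begin{definition}[Penalised posterior]
A penalty is a continuous, concave and strictly increasing function $p$ on $[0,\infty)$ with $p(0)=0$, extended to infinity by its limit.
Given a prior $\pi_0$ and a family $\mathscr V\subset\mathscr M$, a penalised posterior is any
\[
\tilde\Pi\in\argmin_{\Pi\in\mathscr V}\big\{R_S^\Pi+p\big(\KL(\Pi\|\pi_0)\big)\big\}.
\]
\end{definition}

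Our statements about $\tilde\Pi$ apply whenever the minimum is attained.\footnote{Minimisers are understood to be measurable selections. Because $X$ contains a constant, each $f_\beta$ is a pointwise limit of rules from a fixed countable set. The suprema that we take can therefore be restricted to these rules, or to their finite mixtures with rational weights.}
For a given $\epsilon\in(0,1)$, the KLR rule has $\pi_0=\pi_u$, $\mathscr V=\mathscr V_0$ and, after subtracting a constant from the objective,
\begin{equation}\label{E:klr}
p(k)=\sqrt{\frac{k+a_n}{2n}}-\sqrt{\frac{a_n}{2n}},\qquad a_n\equiv\ln\left(\frac{2\sqrt n}{\epsilon}\right).
\end{equation}
Taking $\mathscr V=\mathscr M$ instead gives the optimal posterior that the KLR rule approximates.

\section{Convergence of welfare and optimal randomisation}

\subsection{Worst-case regret of penalised updating}

For any penalty, let $\Delta\in(0,1)$ be the unique solution of
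\begin{equation}\label{E:fixed}
\Delta=p\big((m-1)\ln(1/\Delta)\big),\qquad\text{and let}\quad\ell\equiv\ln(1/\Delta).
\end{equation}
Confining a posterior to a cap of radius $\Delta$ requires a divergence of about $(m-1)\ell$ from the uniform distribution.
Thus $\Delta$ is the welfare gain that just pays for the concentration that is needed to secure it.

\begin{theorem}\label{T:general}
Let $p$ be any penalty.
\begin{enumerate}
\item[(a)] Suppose that $\pi_0=\pi_u$ and $\mathscr V\supset\mathscr V_0$. For every $P\in\mathscr P(c)$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
r^{\tilde\Pi}\le\Delta+(c+3)\frac{\Delta}{\sqrt\ell}+C\sqrt{\frac{m+\ln(1/\epsilon)}{n}}.
\]
The same bound, with $\ln(1/\epsilon)$ deleted, holds for $\E(r^{\tilde\Pi})$.
\item[(b)] Let $\pi_0$ be any prior, which may depend upon $(d_i,x_i)_{i\le n}$ but not upon outcomes, and let $\mathscr V$ be any family that contains $\pi_0$. There is a $P\in\mathscr P(1/2)$ under which
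\[
\E(r^{\tilde\Pi})\ge\Delta-C_\psi\frac{\Delta}{\sqrt\ell}-C\sqrt{\frac mn}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{P:general}.
Since $\mathscr P(1/2)\subset\mathscr P(c)$, the two parts match: for fixed $c$ and $\psi$, the worst-case regret of the rule in part (a) is $(1+\mathrm o(1))\Delta+\mathrm O(\sqrt{m/n})$ as $\Delta\to0$.
In the population that we construct for part (b), risk is almost constant over the sphere, apart from a narrow well of depth slightly below $\Delta$ and a narrow peak opposite to it.
Concavity of the penalty implies that the planner gains no more from moving part of her posterior into the well than, in proportion, from moving all of it.
She therefore leaves the well nearly empty.

\subsection{The exact rate of the variational rule}

For the penalty \eqref{E:klr}, we can replace the fixed point by
\[
\Delta_n\equiv\sqrt{\frac1{2n}\left(\frac{m-1}{2}\ln\left(\frac nm\right)+a_n\right)}-\sqrt{\frac{a_n}{2n}}.
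\]

\begin{theorem}\label{T:klr}
Let $p$ be given by \eqref{E:klr}, and suppose that $\pi_0=\pi_u$, $\mathscr V\supset\mathscr V_0$, $n\ge m$ and $c\ge1/2$.
\begin{enumerate}
\item[(a)] For every $P\in\mathscr P(c)$, with probability at least $1-\epsilon$,
\[
r^{\tilde\Pi}\le\Delta_n+Cc\sqrt{\frac{m+\ln(1/\epsilon)}{n}}.
\]
\item[(b)] Worst-case expected regret satisfies
\[
\Big|\sup_{P\in\mathscr P(c)}\E(r^{\tilde\Pi})-\Delta_n\Big|\le C_{c,\psi}\sqrt{\frac mn}.
\]
The implied lower bound also holds for every prior and family allowed in Theorem~\ref{T:general}(b).
\item[(c)] Fix $m$, $c$, $\psi$ and $\epsilon$. There is a sequence of data generating processes in $\mathscr P(c)$ along which
\[
\sqrt{\frac{n}{\ln(n)}}\cdot r^{\tilde\Pi}\longrightarrow\frac{\sqrt m-1}{2}\quad\text{in probability.}
\]
If $c>1/2$, they can be chosen to satisfy Assumption~\ref{A:ma} for every $\alpha$ and $\eta$.
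\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{P:klr}.
For fixed $m$ and $\epsilon$, expanding the square roots gives
\begin{equation}\label{E:expansion}
\Delta_n=\frac{\sqrt m-1}{2}\sqrt{\frac{\ln(n)}{n}}+\mathrm O\left(\frac1{\sqrt{n\ln(n)}}\right).
\end{equation}
Part (a) thus improves Theorem 3 of KLR for the same rule and under the same assumptions, and parts (b) and (c) show that neither the new rate nor its constant can be improved.
For fixed $\epsilon$ and any $n\ge3m$, we have $a_n\le C_\epsilon m\ln(n/m)$, and so $\Delta_n$ is of order $\sqrt{m\ln(n/m)/n}$.
It therefore dominates the remainder whenever $n/m\to\infty$, although it does so slowly.

Theorem~\ref{T:klr} also locates the source of the logarithm.
It is not the variational approximation, since $\mathscr V_0$ and $\mathscr M$ give the same leading term.
Nor is it the presence of small treatment effects, by the last claim of part (c).
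It is the price that the objective puts on concentration, and this is what we change next.

\subsection{Least-divergence updating}

Fix $\epsilon\in(0,1)$ and let $t\equiv\ln(10/\epsilon)$.
Let $h_i$ be the realisation of $H$ for observation $i$, and let $\sigma_1,\dots,\sigma_n$ be independent random signs.
For $\delta>0$, define
\begin{equation}\label{E:vhat}
\hat V(\delta)\equiv\E_\sigma\sup\frac1n\sum_{i=1}^n\sigma_ih_i\big(Q^\Pi(x_i)-Q^{\Pi'}(x_i)\big)
+\sqrt{\frac tn\sup\frac1n\sum_{i=1}^nh_i^2\big(Q^\Pi(x_i)-Q^{\Pi'}(x_i)\big)^2}+\frac tn,
\end{equation}
where both suprema are over $\Pi,\Pi'\in\mathscr M$ with $r_S^\Pi<\delta$ and $r_S^{\Pi'}<\delta$.
This quantity measures the sampling noise in comparisons between rules that appear to be within $\delta$ of the best.

\begin{definition}[Least-divergence posterior]
Let $\mathscr V$ be either $\mathscr V_0$ or $\mathscr M$. The tolerance $\hat\tau$ is the unique solution of $\hat V(\hat\tau)=\hat\tau/400$, and a least-divergence posterior is any
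\[
\hat\Pi\in\argmin\big\{\KL(\Pi\|\pi_u):\Pi\in\mathscr V,\ r_S^\Pi\le\hat\tau\big\}.
\]
\end{definition}

We verify that $\hat\tau$ is well defined in Appendix~\ref{P:least}, and that $\hat\Pi$ exists in Section~\ref{S:implementation}.
Neither requires knowledge of $c$, $\alpha$ or $\eta$.

\begin{theorem}\label{T:least}
Under Assumptions~\ref{A:ev} to~\ref{A:so}, the following statements hold simultaneously with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] $r^{\hat\Pi}\le3\hat\tau/2$, and every $\Pi\in\mathscr V$ with $\KL(\Pi\|\pi_u)<\KL(\hat\Pi\|\pi_u)$ has $r^\Pi>\hat\tau/2$.
\item[(b)] If $\psi n\ge m+t$, then $\hat\tau\le C\sqrt{\psi(m+t)/n}$. If Assumption~\ref{A:ma} holds as well, then
\[
\hat\tau\le C_{\alpha,\eta}\,\psi\left(\frac{m+t}{\psi n}\right)^{\frac{1+\alpha}{2+\alpha}}.
\]
\item[(c)] If Assumption~\ref{A:co} holds, then
\[
r^{\hat\Pi}\le41\,c\psi\exp\left(-\frac{\KL(\hat\Pi\|\pi_u)}{m-1}\right).
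\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{P:least}.
In units of the outcome, parts (a) and (b) bound regret by $CM\sqrt{(m+t)/(\psi n)}$, whereas the bound of KLR is of order $(M/\psi)\,m\ln(n)/\sqrt n$.
The logarithm and Assumption~\ref{A:co} are both removed, and the dependence upon dimension and overlap is improved.
Under Assumption~\ref{A:ma}, comparison with Theorem~\ref{T:klr}(c) shows that the worst-case gain over the KLR rule is a power of $n$.

The second claim of part (a) is what separates $\hat\Pi$ from a negligible perturbation of EWM.
The proof shows that, on the same event, EWM has regret at most $\hat\tau/6$.
Hence $\hat\Pi$ is at least as diffuse as any member of $\mathscr V$ whose regret is within three times that of EWM, including one chosen with knowledge of $P$.

\subsection{Limits on all assignment rules}

We now show that parts (b) and (c) of Theorem~\ref{T:least} are sharp up to constants.
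The risk of an arbitrary assignment probability $Q$, whether or not it arises from a posterior, is $\E(HD-\Gamma Q(X))$, and its regret is defined accordingly.

\begin{theorem}\label{T:limits}
\begin{enumerate}
\item[(a)] Suppose that $\psi n\ge m$, and consider any procedure that maps the sample to an assignment probability function. There is a $P\in\mathscr P(1/2)$ under which its regret is at least $C^{-1}\sqrt{\psi m/n}$ with probability at least $1/2$. For each $\alpha>0$ and $\eta\le1/8$, there is a $P\in\mathscr P(1/2)$ satisfying Assumption~\ref{A:ma} under which its regret is at least
\[
C_\alpha^{-1}\,\psi\left(\frac{m}{\psi n}\right)^{\frac{1+\alpha}{2+\alpha}}
\]
with probability at least $1/2$.
\item[(b)] For every fixed prior $\pi_0$ and $K\ge0$, there is a $P\in\mathscr P(1/2)$ under which every $\Pi\in\mathscr M$ with $\KL(\Pi\|\pi_0)\le K$ has $r^\Pi\ge(\psi/9)\exp(-K/(m-1))$.
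\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{P:limits}.
Assumption~\ref{A:co} therefore does not accelerate the minimax rate, even with the smallest admissible $c$.
For fixed $\epsilon$, the rates in Theorem~\ref{T:least}(b) are optimal jointly in $n$, $m$ and $\psi$ (for $\eta\le1/8$ in the margin case).
Part (b) shows that the regret guarantee of Theorem~\ref{T:least}(c) is within a constant multiple of $c$ of the best that its divergence permits over $\mathscr P(c)$, even for a planner with unlimited data.

\section{Implementation}\label{S:implementation}

The minimum of $R_S$ is attained on a non-empty open subset of the sphere.
To see this, take any minimiser and raise its intercept slightly.
No assignment in the sample changes, and no observation remains on the boundary.

If $\mathscr V=\mathscr V_0$, then $r_S^\Pi$ is continuous in $(\kappa,\mu)$, and tends to zero as $\kappa\to\infty$ with $\mu$ in this open set.
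The constraint is therefore feasible and, by compactness, there is a smallest feasible $\kappa$.
The divergence depends only upon $\kappa$, and increases in it, as its derivative is $\kappa\,\mathrm{Var}_\Pi(\mu^\top\beta)$.
So $\hat\Pi$ exists, and is found by raising $\kappa$ until some direction meets the tolerance.

If $\mathscr V=\mathscr M$, let $\Pi_\chi$ have density proportional to $\exp(-\chi R_S)$ with respect to $\pi_u$.
Its empirical regret is continuous in $\chi\ge0$ and tends to zero.
Since $\Pi_\chi$ minimises $\chi r_S^\Pi+\KL(\Pi\|\pi_u)$, the smallest feasible $\chi$ yields $\hat\Pi$.
Thus $\hat\Pi$ is an exponential tilting of the prior, like the optimal posterior of KLR, but with a different degree of tilting.

For each draw of the signs, the first supremum in \eqref{E:vhat} is a linear programme over the assignments of the sample that LES rules can generate.
The second maximises a convex quadratic over the same polytope.
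We make no claim of computational efficiency.
The constant $400$ is also conservative, and in moderate samples can lead to $\hat\Pi=\pi_u$.
Any smaller positive tolerance preserves the bound $r^{\hat\Pi}\le3\hat\tau/2$, by \eqref{E:compare}, and so preserves the rates, at the expense of the guarantees about diffuseness.

\section{An illustration}

Assumption~\ref{A:co} fails whenever $X$ has an atom.
The following example, which is in the spirit of Livni and Moran (2020), shows that the KLR rule cannot dispense with it.

Let $m=2$, and let the covariate equal $0$ or $\gamma\in(0,1)$ with equal probability.
Let $(Y_1,Y_0)=(0,M)$ in the first group and $(M,0)$ in the second.
The set $B$ of rules that assign both groups correctly has $\pi_u(B)=\arctan(\gamma)/(2\pi)\le\gamma$, and every other rule has regret at least $\psi/2$.
Comparing the KLR objective at $\tilde\Pi$ and at $\pi_u$ gives $\KL(\tilde\Pi\|\pi_u)\le p^{-1}(1)$, which does not depend upon $\gamma$.
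By \eqref{E:mass} below, with $k=\ln(1/\gamma)$,
\[
r^{\tilde\Pi}\ge\frac\psi2\left(1-\frac{p^{-1}(1)+1}{\ln(1/\gamma)}\right).
\]
The worst-case regret of the KLR rule over these populations is therefore at least $\psi/2$ at every sample size.
In contrast, Assumption~\ref{A:ma} holds here for every $\alpha$, and so Theorem~\ref{T:least} gives $\hat\Pi$ a regret of order $n^{-(1+\alpha)/(2+\alpha)}$ for every $\alpha$, uniformly in $\gamma$.

\section{Conclusion}

Under the assumptions of KLR and for a fixed number of covariates, minimising their PAC-Bayes bound over distributions on LES rules has a worst-case regret whose leading term is $\frac{\sqrt m-1}{2}\sqrt{\ln(n)/n}$.
This is smaller than was previously known, but exceeds the minimax rate.
The excess is not an inevitable cost of randomising.
Choosing the most diffuse posterior whose empirical regret is within sampling precision restores the minimax rate and adapts to the margin.

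Two questions seem natural.
\textit{Can the tolerance be calibrated with constants that suit experiments of realistic size?}
A bootstrap calibration is one candidate.
\textit{What is the minimax constant at the $1/\sqrt n$ scale, and does attaining it require randomisation?}
Our bounds determine that scale only up to an absolute factor.

\appendix
\section{Proofs of theorems and supporting lemmata}

We write $P_n$ for the empirical measure and $\theta(\beta,\mu)\in[0,\pi]$ for the angle between two unit vectors.
Proofs of the lemmata follow those of the theorems.

\subsection{Proof of Theorem~\ref{T:general}}\label{P:general}

We use two lemmata and the Donsker-Varadhan inequality.

\begin{lemma}\label{L:sphere}
For $\rho\in(0,\pi]$ and any unit vector $\mu$,
$(\rho/\pi)^{m-1}\le\pi_u(\theta(\beta,\mu)\le\rho)\le\rho^{m-1}/2$.
For $\rho\in(0,1]$, let $\Pi_{\rho,\mu}\in\mathscr V_0$ have direction $\mu$ and $\kappa=m/\rho^2$. Then
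\[
\int\|\beta-\mu\|\dd\Pi_{\rho,\mu}\le\sqrt2\rho,\qquad
\frac{\mathrm d\Pi_{\rho,\mu}}{\mathrm d\pi_u}(\beta)\le\left(\frac9\rho\right)^{m-1}\exp\left(-\frac{m\|\beta-\mu\|^2}{2\rho^2}\right),
\]
and so $\KL(\Pi_{\rho,\mu}\|\pi_u)\le(m-1)\ln(9/\rho)$.
\end{lemma}

\begin{lemma}\label{L:maximal}
Consider $n$ independent copies of $(\xi,g,X)$, where $|\xi|\le1$ and $g\in\{0,1\}$.
Let $\mathscr B$ be the sphere or a set $\{\beta:r(\beta)<\delta\}$.
Suppose that $0<s\le b$, $\E(\xi^2)\le b$, and $\E(\xi^2(f_\beta-g)^2)\le s$ on $\mathscr B$.
With $L\equiv1+\ln(b/s)$,
\[
\E\sup_{\beta\in\mathscr B}\big|(P_n-P)\,\xi(f_\beta-g)\big|\le C\min\left\{\sqrt{\frac{mb}{n}},\ \sqrt{\frac{msL}{n}}+\frac{mL}{n}\right\}.
\]
\end{lemma}

\begin{cited}[Donsker-Varadhan inequality (see Catoni, 2007)]
For any distributions $\Pi$ and $\pi_0$ and bounded measurable $\phi$, $\int\phi\dd\Pi\le\KL(\Pi\|\pi_0)+\ln\int\exp(\phi)\dd\pi_0$.
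\end{cited}

Taking $\phi$ to be $k\ge0$ times the indicator of a set $B$, and using $\ln(1+x)\le x$, gives
\begin{equation}\label{E:mass}
\KL(\Pi\|\pi_0)\ge k\,\Pi(B)-\exp(k)\,\pi_0(B).
\end{equation}
Concavity and monotonicity of $p$, together with \eqref{E:fixed}, give for all $k\ge0$
\begin{equation}\label{E:concave}
\Delta\min\left\{1,\frac{k}{(m-1)\ell}\right\}\le p(k)\le\Delta\max\left\{1,\frac{k}{(m-1)\ell}\right\}.
\end{equation}

\paragraph{Part (a).}
If $\ell<1$, the bound exceeds one, so suppose that $\ell\ge1$.
Let $\Pi^\circ\equiv\Pi_{\Delta/\ell,\bar\beta}$.
By \eqref{E:lipschitz} and Lemma~\ref{L:sphere}, $r^{\Pi^\circ}\le c\Delta/\ell$ and $\KL(\Pi^\circ\|\pi_u)\le(m-1)(\ell+\ln(9\ell))$.
By \eqref{E:concave} and $\ln(9\ell)\le3\sqrt\ell$, the penalty of $\Pi^\circ$ is at most $\Delta+3\Delta/\sqrt\ell$.
Let $\Omega\equiv\sup_\beta|R_S(\beta)-R(\beta)|$.
The objective is no larger at $\tilde\Pi$ than at $\Pi^\circ$, and $p\ge0$, so
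\[
r^{\tilde\Pi}\le r^{\Pi^\circ}+p\big(\KL(\Pi^\circ\|\pi_u)\big)+2\Omega\le\Delta+(c+3)\Delta/\sqrt\ell+2\Omega.
\]
The loss of $f_\beta$ equals $-\Gamma(f_\beta-D)$, so Lemma~\ref{L:maximal} gives $\E(\Omega)\le C\sqrt{m/n}$.
By the bounded differences inequality, $\Omega\le\E(\Omega)+\sqrt{\ln(1/\epsilon)/(2n)}$ with probability at least $1-\epsilon$.
Both claims follow.

\paragraph{Part (b): construction.}
Set
\[
\delta\equiv\Delta(1-2/\sqrt\ell),\qquad\rho\equiv3\ell\Delta/\psi.
\]
As $\Delta=\exp(-\ell)$, there is an $\ell_\psi$ such that $\ell\ge\ell_\psi$ implies
\begin{equation}\label{E:large}
\ell\ge16,\qquad\rho\le1/\ell,\qquad\ln(3\ell/\psi)\le\sqrt\ell.
\end{equation}
For $\ell<\ell_\psi$, the claim is trivial once $C_\psi\ge\sqrt{\ell_\psi}$. We therefore assume \eqref{E:large}.

Let $G$ be a standard normal vector in $\mathbb R^m$, conditioned on $G_1>0$.
Let $X=G/G_1$, and let $D$ be independent of $G$ with mean $\psi$.
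Then $f_\beta(X)=1(G^\top\beta\ge0)$.
Events that are invariant under $G\mapsto-G$ have the same probability as they do without the conditioning.
Hence, by rotational symmetry,
\begin{equation}\label{E:angle}
P\big((X^\top\beta)(X^\top\beta')\le0\big)=P(f_\beta\ne f_{\beta'})=\frac{\theta(\beta,\beta')}{\pi}\in\left[\frac{\|\beta-\beta'\|}{\pi},\frac{\|\beta-\beta'\|}{2}\right],
\end{equation}
so that Assumption~\ref{A:co} holds with $c=1/2$.

For a unit vector $\beta^*$, let $Z\equiv G^\top\beta^*$.
We analyse two designs together, the second of which is needed only for Theorem~\ref{T:klr}(c).
\begin{itemize}
\item[A.] Let $Y_1=M\cdot1(0\le Z\le w)$ and $Y_0=M\cdot1(-w\le Z<0)$.
\item[B.] Fix $b\in(3\Delta/\psi,1]$ and condition $G$ further on $|Z|\notin(w,b)$. Let $Y_1=M\cdot1(Z\ge0)$ and $Y_0=M-Y_1$.
\end{itemize}
In both designs $R(\beta^*)=0$, so that $r=R$.
We choose $w$ such that $\psi P(|Z|\le w)=2\delta$.
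For $w\le3\Delta/\psi<1$, this probability is continuous in $w$ and is at least $2w/3$.
A solution therefore exists with $w\le3\Delta/\psi=\rho/\ell$.

Let $R'$ and $R'_S$ be defined like $R$ and $R_S$, with $H\cdot1(|Z|\le w)$ in place of $H$.
Then $R\ge R'$ and $R_S\ge R'_S$, with equality in design A.
Since $\E(H^2\cdot1(|Z|\le w))\le\E(H\cdot1(|Z|\le w))=2\delta$, Lemma~\ref{L:maximal} shows that $\Omega'\equiv\sup_\beta|R'_S(\beta)-R'(\beta)|$ satisfies
\begin{equation}\label{E:noise}
\E(\Omega')\le C\sqrt{m\Delta/n}.
\end{equation}
Let $\theta=\theta(\beta,\beta^*)\in(0,\pi)$.
For an unconditioned normal vector, $G^\top\beta=Z\cos\theta+Z'\sin\theta$, with $Z'$ standard normal and independent of $Z$.
Writing $\Phi$ for the standard normal distribution function, we obtain
\[
R'(\beta)=\psi P(|Z|\le w,\ f_\beta\ne f_{\beta^*})=2\delta\,\E\big(\Phi(-|Z|\cot\theta)\ \big|\ |Z|\le w\big).
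\]
It follows that $R'\le2\delta$ everywhere, that $R'(\beta)\le\delta$ if $\theta\le\pi/2$, and, as $\Phi'\le1/2$, that $|R'(\beta)-\delta|\le\delta w|\cot\theta|$.
Let $B$ be the set of unit vectors within angle $\rho$ of $\beta^*$ or of $-\beta^*$.
Outside $B$ we have $|\cot\theta|\le1/\rho$, and so
\begin{equation}\label{E:plateau}
|R'(\beta)-\delta|\le\delta/\ell\quad\text{for }\beta\notin B.
\end{equation}

We next choose $\beta^*$ so that
\begin{equation}\label{E:prior}
\E(\pi_0(B))\le\rho^{m-1}.
\end{equation}
In design A, the distribution of $(D,X)$, and hence of $\pi_0$, does not depend upon $\beta^*$.
By Fubini's theorem, the average of $\E(\pi_0(B))$ over $\beta^*\sim\pi_u$ is $\pi_u(B)$, which is at most $\rho^{m-1}$ by Lemma~\ref{L:sphere}.
Some $\beta^*$ therefore satisfies \eqref{E:prior}.
We use design B only with $\pi_0=\pi_u$, in which case every $\beta^*$ does.

\paragraph{Part (b): the posterior avoids the well.}
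Let $q\equiv\tilde\Pi(B)$.
By \eqref{E:plateau} and $R'\ge0$,
\begin{equation}\label{E:loss}
r^{\tilde\Pi}\ge\int R'\dd\tilde\Pi\ge\delta-\delta q-\Delta/\ell\ge\Delta\big(1-q-3/\sqrt\ell\big).
\end{equation}
Let $k\equiv(m-1)\ln(1/\rho)$.
By \eqref{E:large}, $k/((m-1)\ell)$ lies in $[1-1/\sqrt\ell,1]$.
The number $kq-\exp(k)\pi_0(B)$ is at most $(m-1)\ell$ and, by \eqref{E:mass}, at most $\KL(\tilde\Pi\|\pi_0)$.
Hence \eqref{E:concave} and \eqref{E:prior} give
\[
\E\,p\big(\KL(\tilde\Pi\|\pi_0)\big)\ge\Delta\,\frac{k\,\E(q)-1}{(m-1)\ell}\ge\Delta\big(1-1/\sqrt\ell\big)\E(q)-\Delta/\ell.
\]
Let $J$ be the expected value of the minimised objective.
Adding the last bound to the expectation of $R_S^{\tilde\Pi}\ge\delta-\delta q-\Delta/\ell-\Omega'$ yields
$J\ge\delta+\Delta\E(q)/\sqrt\ell-2\Delta/\ell-\E(\Omega')$.
In both designs, therefore,
\begin{equation}\label{E:trap}
\Delta\,\E(q)\le\sqrt\ell\,\big(J-\delta+\E(\Omega')\big)+2\Delta/\sqrt\ell.
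\end{equation}

Now consider design A.
The prior is feasible and incurs no penalty.
By \eqref{E:plateau}, \eqref{E:prior}, $R\le2\delta$ and $\rho\le1/\ell$,
\[
J\le\E(R^{\pi_0})+\E(\Omega')\le\delta+2\Delta/\ell+\E(\Omega').
\]
Substituting this and \eqref{E:noise} into \eqref{E:trap} gives
\begin{equation}\label{E:designA}
\Delta\,\E(q)\le4\Delta/\sqrt\ell+C\sqrt{m\ell\Delta/n}.
\end{equation}
Since $\ell\Delta\le1$, \eqref{E:loss} gives $\E(r^{\tilde\Pi})\ge\Delta-7\Delta/\sqrt\ell-C\sqrt{m/n}$. \qed

\subsection{Proof of Theorem~\ref{T:klr}}\label{P:klr}

Let $u\equiv\sqrt{m/n}\le1$ and $\ell_u\equiv\ln(1/u)$, so that $\Delta_n=p((m-1)\ell_u)$.
Since $p(k)\le\sqrt{k/(2n)}$, we have $\Delta\le u\sqrt\ell$ and $\Delta_n\le u\sqrt{\ell_u}$.
We claim that $|\Delta-\Delta_n|\le u$.
If $\Delta\le u$, then $\ell\ge\ell_u$, and so $0\le\Delta_n\le\Delta\le u$.
If $\Delta>u$, then $\ell<\ell_u$, and monotonicity and concavity give $\Delta_n\ell/\ell_u\le\Delta\le\Delta_n$.
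In this case
\[
0\le\Delta_n-\Delta\le\frac{\Delta_n(\ell_u-\ell)}{\ell_u}=\frac{\Delta_n\ln(\Delta/u)}{\ell_u}\le\frac{\Delta_n^2}{u\,\ell_u}\le u.
\]
Parts (a) and (b) follow on inserting $|\Delta-\Delta_n|\le u$ and $\Delta/\sqrt\ell\le u$ into Theorem~\ref{T:general}.

For part (c), \eqref{E:expansion} gives $\Delta\sim\frac{\sqrt m-1}{2}\sqrt{\ln(n)/n}$ and $\ell\sim\ln(n)/2$.
In view of part (a) and \eqref{E:loss}, it suffices to show that $\E(q)\to0$.
For design A, this follows from \eqref{E:designA}, as $\ell/(n\Delta)\to0$.

If $c>1/2$, we use design B, with a fixed $b\in(0,1]$ such that $2\Phi(-b)\ge1/(2c)$.
The design is defined for all large $n$.
The additional conditioning multiplies probabilities by at most $2c$, so the design belongs to $\mathscr P(c)$ by \eqref{E:angle}.
It has $T=2f_{\beta^*}-1$, and so satisfies Assumption~\ref{A:ma} for every $\alpha$ and $\eta$.

We bound $J$ by evaluating the objective at $\Pi^\circ\equiv\Pi_{\ell^{-2},\beta^*}$.
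Suppose that $\|\beta-\beta^*\|\le1/\ell$, so that $R'(\beta)\le\delta$.
An individual with $|Z|\ge b$ is assigned incorrectly only if $|G^\top(\beta-\beta^*)|\ge b$.
The normal tail bound then gives $R(\beta)-R'(\beta)\le2c\exp(-b^2\ell^2/2)$.
By Lemma~\ref{L:sphere}, the remaining $\beta$ have $\Pi^\circ$-probability at most $(9\ell^2)^{m-1}\exp(-m\ell^2/2)$.
As $\Delta=\exp(-\ell)$, it follows that $R^{\Pi^\circ}\le\delta+\mathrm o(\Delta/\ell)$.
Moreover, $p(k)\le k/\sqrt{8na_n}$, so that
\[
p\big(\KL(\Pi^\circ\|\pi_u)\big)\le\frac{(m-1)\ln(9\ell^2)}{\sqrt{8na_n}}=\mathrm O\left(\frac{\Delta\ln(\ell)}{\ell}\right).
\]
Since $\E(R_S^{\Pi^\circ})=R^{\Pi^\circ}$, we obtain $J\le\delta+\mathrm O(\Delta\ln(\ell)/\ell)$.
By \eqref{E:noise} and \eqref{E:trap},
$\E(q)=\mathrm O\big(\ln(\ell)/\sqrt\ell+\sqrt{\ell/(n\Delta)}\big)\to0$. \qed

\subsection{Proof of Theorem~\ref{T:least}}\label{P:least}

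For a class $\mathscr K$ of functions of one observation, let
$\hat{\mathcal R}(\mathscr K)\equiv\E_\sigma\sup_{g\in\mathscr K}n^{-1}\sum_i\sigma_ig(y_i,d_i,x_i)$, and let $\mathcal R(\mathscr K)$ be its expectation.
Define
\[
U(\mathscr K)\equiv\mathcal R(\mathscr K)+\sqrt{\frac tn\sup_{\mathscr K}Pg^2}+\frac tn,\qquad
\hat U(\mathscr K)\equiv\hat{\mathcal R}(\mathscr K)+\sqrt{\frac tn\sup_{\mathscr K}P_ng^2}+\frac tn.
\]
Let $\mathscr K(\delta)\equiv\{\Gamma(Q^\Pi-Q^{\Pi'}):r^\Pi<\delta,\ r^{\Pi'}<\delta\}$, and let $\mathscr K_S(\delta)$ be its counterpart with $r_S$ in place of $r$.
By symmetry of the signs, $\hat V(\delta)=\hat U(\mathscr K_S(\delta))$.
We set $V(\delta)\equiv U(\mathscr K(\delta))$.

\begin{lemma}\label{L:concentration}
Let $\mathscr K=-\mathscr K$ be a non-random class of functions with values in $[-1,1]$. With probability at least $1-5\exp(-t)$,
\[
\sup_{g\in\mathscr K}|(P_n-P)g|\le4U(\mathscr K)\quad\text{and}\quad U(\mathscr K)/12\le\hat U(\mathscr K)\le7U(\mathscr K).
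\]
\end{lemma}

\begin{lemma}\label{L:complexity}
For all $\delta>0$, $V(\delta)\le C\sqrt{\psi(m+t)/n}+t/n$. Under Assumption~\ref{A:ma}, for all $u>0$,
\[
V(\psi u^{1+\alpha})\le C_{\alpha,\eta}\left(\sqrt{\frac{\psi(m+t)u^\alpha}{n}}+\frac{m+t}{n}\ln^2\left(3+\frac1u\right)\right).
\]
\end{lemma}

\paragraph{Fixed points.}
Let $\lambda>1$, and let $\Pi$ and $\Pi'$ have regret below $\lambda\delta$.
Mix each of them, with weight $1/\lambda$, with one and the same rule of sufficiently small regret.
The mixtures have regret below $\delta$, and their assignment probabilities differ by $(Q^\Pi-Q^{\Pi'})/\lambda$.
Hence
\begin{equation}\label{E:scale}
\mathscr K(\delta)\subset\mathscr K(\lambda\delta)\subset\lambda\mathscr K(\delta),
\end{equation}
and so $V(\delta)\le V(\lambda\delta)<\lambda V(\delta)$.
As $V$ is bounded and at least $t/n$, the ratio $V(\delta)/\delta$ decreases continuously and strictly from infinity to zero.
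The same argument applies to $\hat V$, so that $\hat\tau$ is well defined.

Define non-random numbers $\delta_1$ and $\delta_2$ by $V(\delta_1)=\delta_1/16$ and $V(2\delta_2)=\delta_2/2800$.
Since $V(\delta_2)<\delta_2/16$, we have $\delta_2>\delta_1$.
From here on, we work on the event that the conclusions of Lemma~\ref{L:concentration} hold for both $\mathscr K(\delta_1)$ and $\mathscr K(2\delta_2)$.
It has probability at least $1-10\exp(-t)=1-\epsilon$.

\paragraph{Comparing regret with empirical regret.}
On this event, $|(P_n-P)g|\le\delta_1/4$ on $\mathscr K(\delta_1)$.
By \eqref{E:scale}, $|(P_n-P)g|\le\delta/4$ on $\mathscr K(\delta)$ for every $\delta\ge\delta_1$.
In view of \eqref{E:basic}, all $\Pi,\Pi'\in\mathscr M$ then satisfy
\[
\big|(r^\Pi-r^{\Pi'})-(r_S^\Pi-r_S^{\Pi'})\big|\le\tfrac14\max\{\delta_1,r^\Pi,r^{\Pi'}\}.
\]
Letting $r^{\Pi'}\to0$ and using $r_S^{\Pi'}\ge0$ gives $r^\Pi\le r_S^\Pi+(\delta_1+r^\Pi)/4$, which is the first inequality in
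\begin{equation}\label{E:compare}
r^\Pi\le\tfrac43r_S^\Pi+\tfrac13\delta_1,\qquad r_S^\Pi\le\tfrac54r^\Pi+\tfrac14\delta_1.
\end{equation}
In particular, an EWM rule has regret at most $\delta_1/3$.
Taking $\Pi'$ to be a point mass at such a rule gives the second inequality.

By \eqref{E:compare}, $\mathscr K(\delta_1)\subset\mathscr K_S(2\delta_1)$ and $\mathscr K_S(\delta_2)\subset\mathscr K(2\delta_2)$.
Lemma~\ref{L:concentration} therefore gives
\[
\hat V(2\delta_1)\ge\frac{V(\delta_1)}{12}=\frac{2\delta_1}{384},\qquad
\hat V(\delta_2)\le7V(2\delta_2)=\frac{\delta_2}{400}.
\]
It follows that $2\delta_1\le\hat\tau\le\delta_2$.

\paragraph{Part (a).}
By \eqref{E:compare}, $r^{\hat\Pi}\le4\hat\tau/3+\hat\tau/6=3\hat\tau/2$.
If $\Pi\in\mathscr V$ has $r^\Pi\le\hat\tau/2$, then $r_S^\Pi\le5\hat\tau/8+\hat\tau/8<\hat\tau$.
Such a $\Pi$ is feasible, so its divergence is at least that of $\hat\Pi$.

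\paragraph{Part (b).}
The first claim follows from $\hat\tau\le\delta_2=2800\,V(2\delta_2)$, Lemma~\ref{L:complexity} and $t/n\le\sqrt{\psi t/n}$.
For the second, define $z\in(0,1]$ by $z^{2+\alpha}=(m+t)/(\psi n)$.
The function $z\ln^2(3+1/z)$ is bounded on $(0,1]$.
For $\Lambda\ge1$, Lemma~\ref{L:complexity} with $u=\Lambda z$ thus gives
\[
\frac{V(\psi(\Lambda z)^{1+\alpha})}{\psi(\Lambda z)^{1+\alpha}}\le C_{\alpha,\eta}\frac{\Lambda^{\alpha/2}+1}{\Lambda^{1+\alpha}}.
\]
This is at most $1/5600$ for some $\Lambda$ that depends only upon $\alpha$ and $\eta$.
Since $V(2\delta_2)/(2\delta_2)=1/5600$, we conclude that $2\delta_2\le\psi(\Lambda z)^{1+\alpha}$.

\paragraph{Part (c).}
Let $\rho\equiv\min\{1,\hat\tau/(3c\psi)\}$.
By \eqref{E:lipschitz} and Lemma~\ref{L:sphere}, $\Pi_{\rho,\bar\beta}$ has regret at most $\sqrt2c\psi\rho\le\hat\tau/2$.
By part (a), $\KL(\hat\Pi\|\pi_u)\le(m-1)\ln(9/\rho)$, that is, $\rho\le9\exp(-\KL(\hat\Pi\|\pi_u)/(m-1))$.
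Finally, $r^{\hat\Pi}\le\min\{\psi,3\hat\tau/2\}\le9c\psi\rho/2$, because $c\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{T:limits}}\label{P:limits}

We take $G$, $X$ and $D$ as in \eqref{E:angle}, so that every population below belongs to $\mathscr P(1/2)$.

\paragraph{Part (a).}
We prove both claims at once, with $\alpha=0$ corresponding to the first.
Let $\omega\in(0,1]$ be chosen below, and let $s\equiv\omega^\alpha$.
By comparison of volumes, the ball of radius $s/2$ about the origin of $\mathbb R^{m-1}$ contains $N\ge16^{m-1}$ points $v_1,\dots,v_N$ at mutual distances of at least $s/32$.
Let $\beta_j\equiv(\sqrt{1-\|v_j\|^2},v_j)$ and $\beta_0\equiv(1,0,\dots,0)$, and write $f_j$ for $f_{\beta_j}$.
Then $\|\beta_j-\beta_0\|\le s$, and $\|\beta_j-\beta_k\|\ge s/32$ for distinct $j,k\ge1$.

Let $\zeta\equiv\omega$ if $\alpha=0$, and $\zeta\equiv\min\{1,(s+2G_1)^{1/\alpha}\}$ otherwise, so that $\omega\le\zeta\le1$.
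Under $P_j$, for $0\le j\le N$, let $Y_0=M/2$ and, given $(G,D)$, let $Y_1/M$ be Bernoulli with mean $1/2+(2f_j-1)\zeta/4$.
Then $T=(2f_j-1)\E(\zeta|X)/4$, and $f_j$ is first-best.
If $\alpha>0$ and $u<1/8$, Markov's inequality shows that $|T(X)|\le u$ implies $P(\zeta\le8u|X)\ge1/2$.
As $G_1$ has density at most one,
\[
P(|T|\le u)\le2P(\zeta\le8u)\le2P\big(2G_1\le(8u)^\alpha\big)\le(8u)^\alpha.
\]
Assumption~\ref{A:ma} therefore holds for all $\eta\le1/8$.

We claim that $\E(\zeta^2\cdot1(f_j\ne f_0))\le A_\alpha\omega^{2+\alpha}$ for some $A_\alpha\ge1$ that depends only upon $\alpha$.
This is immediate if $\alpha=0$ or $\beta_j=\beta_0$.
Otherwise, let $\varrho$ be the length of the projection of $G$ onto the plane spanned by $\beta_0$ and $\beta_j$.
Then $\varrho^2$ is chi-squared with two degrees of freedom, and is independent of the event $f_j\ne f_0$, which depends only upon the direction of the projection.
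On this event $G_1\le G^\top(\beta_0-\beta_j)\le s\varrho$, so that $\zeta^2\le\omega^2(1+2\varrho)^{2/\alpha}$.
The event has probability at most $s$ by \eqref{E:angle}, and the claim follows with $A_\alpha=\E((1+2\varrho)^{2/\alpha})$.

Revealing $G$ can only increase the divergence between the distributions of the observed sample.
Given $G$, these distributions differ only when $D=1$ and $f_j\ne f_0$.
The divergence between the two Bernoulli outcomes is then at most $(\zeta/2)^2/(3/16)\le2\zeta^2$.
Choosing $\omega\equiv(m/(8A_\alpha\psi n))^{1/(2+\alpha)}\le1$, we obtain
\[
\KL(P_j^n\|P_0^n)\le2n\psi A_\alpha\omega^{2+\alpha}=m/4.
\]
Since $\ln(N)\ge\max\{m,4\ln(2)\}$, Fano's inequality implies that any guess of $j\in\{1,\dots,N\}$ is wrong, under some $P_j$, with probability at least $1-(m/4+\ln(2))/\ln(N)\ge1/2$.

The regret of an assignment probability $Q$ under $P_j$ is $r_j(Q)=\psi\E(|T||Q-f_j|)$.
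For distinct $j,k\ge1$, \eqref{E:angle} gives
\[
r_j(Q)+r_k(Q)\ge\frac{\psi\omega}{4}P(f_j\ne f_k)\ge\frac{\psi\omega^{1+\alpha}}{128\pi}.
\]
Guess the index that minimises $r_j$ at the output of the procedure.
Whenever this guess is wrong, regret is at least $\psi\omega^{1+\alpha}/(256\pi)$, which is the required bound.

\paragraph{Part (b).}
Let $Y_1=Mf_{\beta^*}(X)$ and $Y_0=M-Y_1$, so that $r(\beta)=\psi\theta(\beta,\beta^*)/\pi$.
Let $\lambda\equiv(m-1)\exp(1+K/(m-1))$.
By Fubini's theorem and Lemma~\ref{L:sphere}, the average of $\int\exp(-\lambda\theta(\beta,\beta^*))\dd\pi_0(\beta)$ over $\beta^*\sim\pi_u$ is at most
\[
\int_0^\infty\lambda\exp(-\lambda\rho)\rho^{m-1}\dd\rho=\frac{(m-1)!}{\lambda^{m-1}}\le\exp\big(-(m-1)-K\big).
\]
Choose a $\beta^*$ at which the integral does not exceed its average.
If $\KL(\Pi\|\pi_0)\le K$, the Donsker-Varadhan inequality gives $\lambda\int\theta(\beta,\beta^*)\dd\Pi\ge m-1$.
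The result follows, because $\pi\exp(1)<9$. \qed

\subsection{Proof of Lemma~\ref{L:sphere}}

Under $\pi_u$, the angle to $\mu$ has density proportional to $\sin^{m-2}\theta$ on $[0,\pi]$.
The normalising integral is at least $2\int_0^{\pi/2}\sin^{m-2}\theta\cos\theta\dd\theta=2/(m-1)$.
Together with $\sin\theta\le\theta$, this gives the upper bound for caps.
The lower bound follows from a change of variables and the inequality $\sin(\rho\theta/\pi)\ge(\rho/\pi)\sin\theta$ on $[0,\pi]$, which holds by concavity.

The density of $\Pi_{\rho,\mu}$ is $\exp(-\kappa\|\beta-\mu\|^2/2)$ divided by its integral against $\pi_u$.
Restricting that integral to the cap of angle $\rho$ shows that it is at least $\exp(-m/2)(\rho/\pi)^{m-1}\ge(\rho/9)^{m-1}$.
This gives the bounds on the density and on the divergence.

Finally, the mean of $\mu^\top\beta$ is $A_m\equiv I_{m/2}(\kappa)/I_{m/2-1}(\kappa)\le1$, where $I_\nu$ is the modified Bessel function of the first kind (Mardia and Jupp, 2000).
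The recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/\kappa)I_\nu$ gives $1/A_m=m/\kappa+A_{m+2}\le\rho^2+1$.
Hence $\int\|\beta-\mu\|^2\dd\Pi_{\rho,\mu}=2(1-A_m)\le2\rho^2$, and Jensen's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{L:maximal}}

\begin{cited}[van der Vaart and Wellner (1996, Theorem 2.14.1); Chernozhukov et al.\ (2014, Corollary 5.1)]
Let a pointwise measurable class have envelope $F\le1$. Suppose that, for every finitely supported $\nu$ and $\varepsilon\in(0,1]$, it is covered by $(A/\varepsilon)^v$ balls of radius $\varepsilon\|F\|_{L^2(\nu)}$ in $L^2(\nu)$, where $A\ge3$ and $v\ge1$. Then $\E\sup|P_n-P|\le C\sqrt{v\ln(A)PF^2/n}$. If all second moments in the class are at most $s\in(0,PF^2]$, then also $\E\sup|P_n-P|\le C(\sqrt{vs\Lambda/n}+v\Lambda/n)$, where $\Lambda=\ln(A\sqrt{PF^2/s})$.
\end{cited}

Our class has envelope $|\xi|$.
The $L^2(\nu)$ distance between two of its members is $\|\xi\|_{L^2(\nu)}$ times the distance between the corresponding LES rules under the probability measure proportional to $\xi^2\dd\nu$.
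LES rules have VC dimension at most $m$.
By Haussler's bound (van der Vaart and Wellner, 1996, Theorem 2.6.4), they are covered by $(A/\varepsilon)^{2m}$ balls of $L^2$ radius $\varepsilon$ under any probability measure, for an absolute constant $A$.
The quoted result thus applies with $v=2m$.
It gives both bounds if $s\le\E(\xi^2)$.
Otherwise, its first bound is at most $C\sqrt{ms/n}$, which implies both. \qed

\subsection{Proof of Lemma~\ref{L:concentration}}

\begin{cited}[Bartlett, Bousquet and Mendelson (2005, special cases of Theorem 2.1 and Lemma A.4)]
Let a class of functions take values in an interval of length $l$ and have variances at most $v$. Each of $\sup(P-P_n)g$ and $\sup(P_n-P)g$ is at most $4\mathcal R+\sqrt{2vt/n}+4lt/(3n)$ with probability at least $1-\exp(-t)$. If the values lie in $[-1,1]$, each of $\mathcal R\le2\hat{\mathcal R}+2t/n$ and $\hat{\mathcal R}\le2\mathcal R+2t/n$ holds with probability at least $1-\exp(-t)$.
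\end{cited}

Write $s=t/n$, $v=\sup Pg^2$ and $\hat v=\sup P_ng^2$, and suppress the argument $\mathscr K$.
As $\mathscr K$ is symmetric, one application of this result gives $\sup|(P_n-P)g|\le4\mathcal R+\sqrt{2vs}+8s/3\le4U$.
The squares of the members of $\mathscr K$ lie in $[0,1]$ and have variances at most $v$.
By the contraction inequality, their Rademacher average is at most $2\mathcal R$.
Two further applications give
\[
|\hat v-v|\le8\mathcal R+\sqrt{2vs}+4s/3\le8\mathcal R+v/2+3s.
\]
Hence $\hat v\le3v/2+8\mathcal R+3s$ and $v\le2\hat v+16\mathcal R+6s$, so that
\[
\sqrt{\hat vs}\le2\sqrt{vs}+\mathcal R+4s,\qquad\sqrt{vs}\le2\sqrt{\hat vs}+2\mathcal R+5s.
\]
The two comparisons of $\mathcal R$ and $\hat{\mathcal R}$ now give
$\hat U\le3\mathcal R+2\sqrt{vs}+7s\le7U$ and $U\le6\hat{\mathcal R}+2\sqrt{\hat vs}+12s\le12\hat U$.
We have used five events in total. \qed

\subsection{Proof of Lemma~\ref{L:complexity}}

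By \eqref{E:basic}, second moments in $\mathscr K(\delta)$ are at most $2\psi$.
Also, $\mathcal R(\mathscr K(\delta))\le2\,\E\sup_\beta|P_n\,\sigma\Gamma f_\beta|\le C\sqrt{\psi m/n}$, by Lemma~\ref{L:maximal} with $\xi=\sigma\Gamma$ and $g=0$.
This proves the first claim.

Now impose Assumption~\ref{A:ma}, and write $f^*=f_{\beta^*}$ and $\delta=\psi u^{1+\alpha}$.
We have $r^\Pi=\psi\E(|T||Q^\Pi-f^*|)$.
If $r^\Pi<\delta$, then
\[
\E|Q^\Pi-f^*|\le P(|T|\le u)+\frac{\delta}{\psi u}\le(\eta^{-\alpha}+1)u^\alpha.
\]
By \eqref{E:basic}, second moments in $\mathscr K(\delta)$ are therefore at most $C_{\alpha,\eta}\psi u^\alpha$.
It remains to bound the Rademacher average.

Let $W(\beta)\equiv|P_n\,\sigma\Gamma(f_\beta-f^*)|$ and $\varphi(\delta)\equiv\E\sup_{r(\beta)<\delta}W(\beta)$.
Partition the covariate space into
\[
B_0\equiv\{|T|\le u\},\qquad B_k\equiv\{2^{k-1}u<|T|\le2^ku\},\quad1\le k\le K,
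\]
where $K$ is the least non-negative integer with $2^Ku\ge1$.
Then $P(B_k)\le(2^ku/\eta)^\alpha$.
If $r(\beta)<\delta$ and $k\ge1$, then $P(B_k\cap\{f_\beta\ne f^*\})\le2^{1-k}u^\alpha$.
For every $k\ge0$, Lemma~\ref{L:maximal} thus applies with $\xi=\sigma\Gamma\cdot1(X\in B_k)$, $g=f^*$ and
\[
b=4\psi\,2^{k\alpha}(u/\eta)^\alpha,\qquad s=4\psi\,2^{-k}(u/\eta)^\alpha,\qquad L\le(1+\alpha)(1+k).
\]
Summing over the partition,
\begin{equation}\label{E:local}
\varphi(\delta)\le C_{\alpha,\eta}\sum_{k=0}^K\left(\sqrt{\frac{\psi mu^\alpha(1+k)}{2^kn}}+\frac{m(1+k)}{n}\right)
\le C_{\alpha,\eta}\left(\sqrt{\frac{\psi mu^\alpha}{n}}+\frac mn\ln^2\left(3+\frac1u\right)\right).
\end{equation}
To pass from deterministic rules to posteriors, note that $r^\Pi<\delta$ implies
\[
\int W\dd\Pi\le2\sup_\beta\frac{W(\beta)}{1+r(\beta)/\delta}\le4\sum_{j\ge0}2^{-j}\sup_{r(\beta)<2^j\delta}W(\beta).
\]
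Hence $\mathcal R(\mathscr K(\delta))\le8\sum_{j\ge0}2^{-j}\varphi(2^j\delta)$.
Replacing $\delta$ by $2^j\delta$ replaces $u$ by $2^{j/(1+\alpha)}u$, which multiplies the right-hand side of \eqref{E:local} by at most $2^{j/2}$.
The series therefore converges geometrically, and the second claim follows. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alquier, P. (2024): ``User-friendly introduction to PAC-Bayes bounds,'' \textit{Foundations and Trends in Machine Learning}, 17, 174--303.

Alquier, P., J. Ridgway, and N. Chopin (2016): ``On the properties of variational approximations of Gibbs posteriors,'' \textit{Journal of Machine Learning Research}, 17, 1--41.

Athey, S. and S. Wager (2021): ``Policy learning with observational data,'' \textit{Econometrica}, 89, 133--161.

Barnhard, H., G. Opocher, and R. Singh (2026): ``Stable policy learning,'' arXiv:2609.19418.

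Bartlett, P. L., O. Bousquet, and S. Mendelson (2005): ``Local Rademacher complexities,'' \textit{Annals of Statistics}, 33, 1497--1537.

Catoni, O. (2007): \textit{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}, Institute of Mathematical Statistics.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): ``Gaussian approximation of suprema of empirical processes,'' \textit{Annals of Statistics}, 42, 1564--1597.

Hanneke, S., H. Wang, and M. Xu (2026): ``Optimal learning under Tsybakov noise,'' arXiv:2608.08416.

Ishikawa, Y. and S. Tamano (2026): ``PAC-Bayesian reward-certified outcome weighted learning,'' arXiv:2604.01946.

Jaakkola, T., M. Meila, and T. Jebara (1999): ``Maximum entropy discrimination,'' \textit{Advances in Neural Information Processing Systems}, 12.

Kitagawa, T., H. Lopez, and J. Rowley (2022): ``Stochastic treatment choice with empirical welfare updating,'' arXiv:2211.01537.

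Kitagawa, T. and A. Tetenov (2018): ``Who should be treated? Empirical welfare maximization methods for treatment choice,'' \textit{Econometrica}, 86, 591--616.

Koltchinskii, V. (2006): ``Local Rademacher complexities and oracle inequalities in risk minimization,'' \textit{Annals of Statistics}, 34, 2593--2656.

Lecu\'e, G. (2007): ``Suboptimality of penalized empirical risk minimization in classification,'' arXiv:math/0703811.

Lecu\'e, G. and S. Mendelson (2013): ``On the optimality of the aggregate with exponential weights for low temperatures,'' \textit{Bernoulli}, 19, 646--675.

Livni, R. and S. Moran (2020): ``A limitation of the PAC-Bayes framework,'' \textit{Advances in Neural Information Processing Systems}, 33.

Long, P. M. (1995): ``On the sample complexity of PAC learning half-spaces against the uniform distribution,'' \textit{IEEE Transactions on Neural Networks}, 6, 1556--1559.

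Mammen, E. and A. B. Tsybakov (1999): ``Smooth discrimination analysis,'' \textit{Annals of Statistics}, 27, 1808--1829.

Manski, C. F. (2004): ``Statistical treatment rules for heterogeneous populations,'' \textit{Econometrica}, 72, 1221--1246.

Mardia, K. V. and P. E. Jupp (2000): \textit{Directional Statistics}, Wiley.

Massart, P. and \'E. N\'ed\'elec (2006): ``Risk bounds for statistical learning,'' \textit{Annals of Statistics}, 34, 2326--2366.

Maurer, A. (2004): ``A note on the PAC Bayesian theorem,'' arXiv:cs/0411099.

McAllester, D. A. (2003): ``PAC-Bayesian stochastic model selection,'' \textit{Machine Learning}, 51, 5--21.

Pellatt, D. F. (2022): ``PAC-Bayesian treatment allocation under budget constraints,'' arXiv:2212.09007.

Shannon, C. E. (1959): ``Coding theorems for a discrete source with a fidelity criterion,'' \textit{IRE National Convention Record}, 7, 142--163.

van der Vaart, A. W. and J. A. Wellner (1996): \textit{Weak Convergence and Empirical Processes}, Springer.

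Ye, H. (2026): ``Nonparametric Bayesian policy learning,'' arXiv:2605.17068.

\endgroup
\end{document}
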